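# A Short Proof of the Capacity Theorem for Quadratically Constrained Channels with a Sufficiently Myopic Jammer

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter of power $P$ communicates, without common randomness, against a jammer of power $N$ who sees the codeword in Gaussian noise of variance $\sigma^2$. Let $D=P\sigma^2/(P+\sigma^2)$. The main theorem of Zhang, Vatedka, Jaggi and Sarwate gives the average-error capacity for $N<D$, states that it is zero for $N\ge P^2/(2P-D)$, and bounds it in between. We give a short, self-contained proof of all three assertions. For achievability, we show that a successful jammer could list-decode his own channel above its capacity. The original statement also asserts the capacity formula at $N=D$. We prove that the formula is false there.

## I. Introduction and prior work

Alice maps a uniformly distributed message $m$ to a codeword $x\in\mathbb R^n$ of energy at most $nP$, possibly using private randomness. A jammer, James, knows the code and observes $z=x+w$, where $w\sim\mathcal N(0,\sigma^2I)$ is independent of $(m,x)$. From $z$ and his own randomness he chooses a vector $s$ of energy at most $nN$. Bob must recover $m$ from $y=x+s$. Alice and Bob share no key.

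Let $P_e$ be the error probability, averaged over messages and maximized over jamming strategies. The capacity $C$ is the supremum of the rates at which $P_e\to0$ is possible.

Blachman [2] studied the omniscient case $\sigma=0$, and Csiszár and Narayan [3] solved the oblivious case $\sigma=\infty$. Sarwate [4] solved the intermediate, *myopic* case with unlimited common randomness. Dey, Jaggi and Langberg [5] treated discrete myopic channels without common randomness. Building on their method, Zhang, Vatedka, Jaggi and Sarwate [1] showed that deterministic codes attain Sarwate's rate when James is sufficiently myopic. That is the theorem we reprove. The monograph [6] surveys the area.

### A. Organization of the paper

Secs. II and III outline the argument and its sources. Secs. IV and V contain the preliminaries and the statements. The converse is in Sec. VI and achievability is in Sec. VII. The Appendix treats $N=D$ and is not used in the proof of the theorem.

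## II. Overview of results and proof techniques

### A. Overview of results

We prove the no-common-randomness theorem of [1] at every parameter value where it is true. Its exact capacity formula fails on the curve $N=D$, and we disprove it at every point of that curve.

### B. Proof techniques for converse results

In the first attack, James turns Bob's channel into a Gaussian one. In the second, he makes Bob's observation symmetric in the true codeword and a fake one.

### C. Proof techniques for achievability results

Split the messages in advance into blocks whose rate is just above the capacity of James's channel. We construct a code with the following property: for every block, every typical $z$ and every $s$, at most $2n^2$ messages of the block are both consistent with $z$ and decoded wrongly under $s$. James can list these messages. By the strong converse for his own channel, so short a list rarely contains the true message. Hence Bob rarely errs.

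## III. Comparison with other works

The only earlier proof of this theorem that we know is that of [1]. Ruzomberka, Wang and Love [7] treat a related binary model by code concatenation.

We keep two ideas from [1], [5]. One is to restrict attention to a subset of the messages. The other is to count errors by showing that few codewords cause confusion and that each confuses few others. The machinery around these ideas is replaced as follows.

| Achievability in [1] | Here |
|---|---|
| Thin strips, their codeword counts, quasi-uniformity of the posterior, and oracle sets depending on $z$ | Fixed blocks and the strong converse (Lemma 3) |
| Concentration of the decoding cap's radius, with quantization errors tracked throughout | Expanding two squares, (5) and (6) |
| A myopic list-decoding theorem, blob list-decoding, two error types and a grid argument | One union bound and a maximal matching |

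We never analyze the law of the codebook conditioned on James's view.

The individual tools are standard. Lemma 3 is the change-of-measure argument that goes back to Wolfowitz [8]. Superexponential bounds on list sizes appear in [1], [9], and the first-moment bound for disjoint families is that of Erdős and Tetali [10].

The scale-and-babble attack is from [1], [4], and the Gilbert–Varshamov bound is from [2]. Our symmetrization is the improved $z$-aware attack of [1], except that the fake codeword is drawn from a posterior, as in babble-and-push attacks [11]. This change covers the endpoint $N=P^2/(2P-D)$, where the Markov inequality used in [1] has no slack.

## IV. Notation and preliminaries

Inner products are normalized: $\langle a,b\rangle=\frac1n\sum_k a_kb_k$ and $\|a\|^2=\langle a,a\rangle$. The power constraints thus read $\|x\|^2\le P$ and $\|s\|^2\le N$. Put

$$
B(c,\rho)=\{v:\|v-c\|^2\le\rho\},\qquad \mathcal S=\{v:\|v\|^2=P\},\qquad \ell(\rho)=\tfrac12\log_2\frac P\rho .
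$$

Note that $\rho$ is a *squared* radius. Asymptotic terms depend only on the fixed numerical parameters, never on the code or the jamming strategy.

**Fact 1 (Caps).** A uniform point of $\mathcal S$ lies in $B(c,\rho)$ with probability at most $2^{-(n-1)\ell(\rho)}$.

*Proof.* The set $\mathcal S\cap B(c,\rho)$ lies on the boundary of the convex set $B(0,P)\cap B(c,\rho)\subseteq B(c,\rho)$. Surface area is monotone under inclusion of convex bodies. ∎

In the next two statements, $\|x\|^2\le P$ and $z=x+w$, where $w\sim\mathcal N(0,\tau^2I)$ is independent noise. Define $Q$ by $1/Q=1/P+1/\tau^2$. Then $\ell(Q)=\frac12\log_2(1+P/\tau^2)$ is the capacity of this channel. For James's channel, $Q=D$.

**Fact 2 (Linear estimate).** Let $u=(Q/\tau^2)z$. With probability $1-o(1)$,

$$
\|x-u\|^2\le Q+n^{-1/3},\qquad \|u\|^2\le P-Q+n^{-1/3}. \tag{1}
$$

Moreover, $\mathbb E(\|x-u\|^2-Q)^+=o(1)$.

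*Proof.* We have $x-u=(Q/P)x-(Q/\tau^2)w$. Expand both squares, and use that $\|w\|^2-\tau^2$ and $\langle x,w\rangle$ have mean zero and variance $O(1/n)$. ∎

**Lemma 3 (Strong converse for lists).** Let $m$ be uniform on $K$ values, and let $x$ be generated from $m$, possibly at random. Let $\mathcal L$ be a list of at most $L$ messages, computed from $z$ and independent randomness. For every fixed $\delta>0$,

$$
\mathbb P(m\in\mathcal L)\le \frac LK\,2^{n(\ell(Q)+\delta)}+o(1).
$$

*Proof.* Let $\varphi$ and $q$ be the densities of $\mathcal N(0,\tau^2I)$ and $\mathcal N(0,(P+\tau^2)I)$. Then

$$
\frac{\varphi(z-x)}{q(z)}=2^{n\ell(Q)}\exp\left[\frac n2\left(\frac{\|z\|^2}{P+\tau^2}-\frac{\|w\|^2}{\tau^2}\right)\right].
$$

By Chebyshev's inequality, this ratio is at most $2^{n(\ell(Q)+\delta)}$ with probability $1-o(1)$. On that event, the law of $(m,x,z)$ is at most $2^{n(\ell(Q)+\delta)}$ times the law in which $z\sim q$ is independent of $(m,x)$. Under the latter law, $m\in\mathcal L$ has probability at most $L/K$. ∎

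## V. Formal statements of main results

The rates appearing in [1] are $R_{\rm LD}=\ell(N)$ and

$$
R_{\rm myop}=\tfrac12\log_2\frac{(P+\sigma^2)(P+N)-2P\sqrt{N(P+\sigma^2)}}{N\sigma^2},\qquad
R_{\rm GV}=\tfrac12\log_2\frac{P^2}{4N(P-N)}\,\mathbf 1_{\{P\ge2N\}} .
$$

For $N<P$, let $C_*=R_{\rm LD}$ if $N\le P-D$, and $C_*=R_{\rm myop}$ if $N\ge P-D$.

**Theorem 4 ([1]).** Let $P,N,\sigma^2>0$, and assume no common randomness.

1. If $N<D$, then $C=C_*$.
2. If $N\ge P^2/(2P-D)$, and in particular if $N\ge P$, then $C=0$.
3. If $N<P$, then $R_{\rm GV}\le C\le C_*$.

The lower bounds use deterministic codes. The upper bounds also hold for stochastic codes.

For $N<P$, these conditions translate into those of [1] as follows:

$$
\begin{aligned}
N<D&\iff \frac{\sigma^2}P>\frac1{1-N/P}-1,\\
N\le P-D&\iff\frac{\sigma^2}P\le\frac1{N/P}-1,\\
N\ge\frac{P^2}{2P-D}&\iff\frac{\sigma^2}P\le\frac1{1-N/P}-2 .
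\end{aligned}
$$

In [1], part 1 is stated for $N\le D$. The strict inequality is necessary.

**Proposition 5.** If $N=D$ and there is no common randomness, then $C<C_*$, even with stochastic encoding.

Both halves of the proof use one formula for $C_*$. Let $N<P$ and $\kappa=\sqrt{N(P-D)}$, and define

$$
r_*=\min_{0\le t\le1}\big[(1-t)^2P+2t(1-t)\kappa+t^2N\big]. \tag{2}
$$

The quadratic is strictly convex, with vertex at $(P-\kappa)/(P+N-2\kappa)>0$. The vertex is less than $1$ exactly when $\kappa<N$, that is, when $N>P-D$. Otherwise the minimum is at $t=1$. Substituting gives

$$
r_*=\frac{PN-\lambda^2}{P+N-2\lambda}\quad\text{with }\lambda=\min\{N,\kappa\},\qquad C_*=\ell(r_*). \tag{3}
$$

In particular, $C_*$ is continuous in $N$. Also $C_*\ge\ell(N)$, strictly if $N>P-D$.

## VI. Proof of the converse

In every attack, James sends $0$ whenever the proposed vector $s$ exceeds his power constraint.

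### A. The scale-and-babble attack

Let $0<N'<N<P$. Let $\lambda'$ and $r_*'$ be the quantities in (3) with $N'$ in place of $N$. Put $\alpha=\lambda'/P$, so that $\alpha<1$ and $\alpha^2(P+\sigma^2)\le N'$. James proposes $s=-\alpha z+g$, where $g$ is independent Gaussian noise of variance $N'-\alpha^2(P+\sigma^2)$ per coordinate. This vector is admissible with probability $1-o(1)$.

Now $(x+s)/(1-\alpha)$ equals $x$ plus independent Gaussian noise of variance $\tau^2=(N'-\alpha^2P)/(1-\alpha)^2$. By (3), $1+P/\tau^2=P/r_*'$. Lemma 3 with $L=1$ gives $C\le\ell(r_*')$. Letting $N'\uparrow N$ proves $C\le C_*$.

### B. Symmetrization

**Lemma 6.** Suppose James proposes $s$, and put $y=x+s$. Suppose that for some random pair $(m',x')$, the tuples $(m,x,m',x',y)$ and $(m',x',m,x,y)$ have the same law. Then

$$
P_e\ge\tfrac12\,\mathbb P\big(m\ne m',\ \|y-x\|^2\le N,\ \|y-x'\|^2\le N\big).
$$

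*Proof.* On this event Bob receives $y$. The event is invariant under the swap, so on it Bob outputs $m'$ as often as he outputs $m$. ∎

**Lemma 7.** If $D<Q<P$ and $N>N_Q:=Q^2/(2Q-D)$, then $C\le\ell(Q)$.

*Proof.* Define $1/\sigma_1^2=1/Q-1/P$ and $1/\sigma_2^2=1/D-1/Q$. These sum to $1/\sigma^2$. James draws $h\sim\mathcal N(0,I)$ and forms

$$
z_1=z+\frac{\sigma\sigma_1}{\sigma_2}h,\qquad z_2=z-\frac{\sigma\sigma_2}{\sigma_1}h .
$$

Then $z_k=x+w_k$, where $w_1,w_2$ are independent Gaussian noises of variances $\sigma_1^2,\sigma_2^2$.

James computes the linear estimate $u$ from $z_1$, and draws $(m',x')$ from the conditional law of $(m,x)$ given $z_1$. Put $a=x-u$, $a'=x'-u$ and $\alpha=(Q-D)/(2Q-D)$. He proposes $s=(1-\alpha)a'-\alpha(z_2-u)$, so that

$$
y=u+(1-\alpha)(a+a')-\alpha w_2 .
$$

Since $w_2$ is independent of $(m,x,m',x',z_1)$, the symmetry required by Lemma 6 holds.

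We have $((1-\alpha)^2+\alpha^2)Q+\alpha^2\sigma_2^2=N_Q$. Expanding the squares therefore gives

$$
\max\{\|y-x\|^2,\|y-x'\|^2\}\le N_Q-2\alpha(1-\alpha)\langle a,a'\rangle+\xi,
$$

where

$$
\xi=(\|a\|^2-Q)^++(\|a'\|^2-Q)^++\big|\|w_2\|^2-\sigma_2^2\big|+2|\langle a,w_2\rangle|+2|\langle a',w_2\rangle| .
$$

By Fact 2 and the independence of $w_2$, we have $\mathbb E\xi=o(1)$. Also $\mathbb E\langle a,a'\rangle=\mathbb E\|\mathbb E[a\mid z_1]\|^2\ge0$. By Markov's inequality, the maximum is at most $N$ with probability at least $1-N_Q/N-o(1)$.

At any rate above $\ell(Q)$, Lemma 3 gives $\mathbb P(m'=m)=o(1)$. Lemma 6 then bounds $P_e$ away from zero. ∎

The function $N_Q$ is strictly increasing for $Q\ge D$. It equals $D$ at $Q=D$, and for $N>D$ it equals $N$ at $Q=N+\sqrt{N(N-D)}$. Hence

$$
C\le\ell\Big(\min\big\{P,\ N+\sqrt{N(N-D)}\big\}\Big)\qquad\text{for all }N>D. \tag{4}
$$

If $N\ge P^2/(2P-D)$, the minimum is $P$. This proves part 2 of Theorem 4.

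## VII. Achievability

### A. Coding scheme in the sufficiently myopic regime

Let $N<D$, so that $\ell(D)<\ell(N)\le C_*$. It suffices to achieve every rate $R$ with $\ell(D)<R<C_*$. Let $t$ attain the minimum in (2). Choose $\eta>0$ so small that

$$
\rho:=D-\eta^2N\quad\text{and}\quad r:=r_*+\eta N\qquad\text{satisfy}\qquad \rho\ge N,\quad R<\ell(r).
$$

Then choose $\varepsilon>0$ with

$$
\ell(D)+\varepsilon<\min\{R,\ell(\rho)\},\qquad R+\varepsilon<\ell(r).
$$

Alice uses $M=2^{\lceil nR\rceil}$ codewords $x_1,\dots,x_M\in\mathcal S$, and Bob outputs the index of a nearest codeword. For the analysis, fix any partition of the messages into *blocks* of size $K=2^{\lceil n(\ell(D)+\varepsilon)\rceil}$.

Write $D_n=D+n^{-1/3}$. For a block $\mathcal I$ and vectors $u,s$, let $G(\mathcal I,u,s)$ be the directed graph on all $M$ messages that has an edge $(i,j)$, $i\ne j$, whenever

$$
i\in\mathcal I,\qquad x_i\in B(u,D_n),\qquad x_j\in B\big(t(x_i+s),r\big).
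$$

**Lemma 8.** For large $n$, there is a codebook such that for every block $\mathcal I$:

- **(a)** every ball $B(c,\rho)$ contains $x_i$ for fewer than $n$ indices $i\in\mathcal I$;
- **(b)** for all $u$ and all $s$ with $\|s\|^2\le N$, the graph $G(\mathcal I,u,s)$ does not contain $n$ vertex-disjoint edges.

*Proof.* Draw the codewords independently and uniformly from $\mathcal S$. In any violation, the vectors $c,u,s$ involved have bounded norm. Round their coordinates to multiples of $1/n$. Each vector moves by at most $1/n$, so the violation persists after $\rho,D_n,r$ are increased by $O(1/n)$. There are $2^{O(n\log n)}$ choices of a block and rounded vectors. Fix one.

By Fact 1, the probability that $n$ codewords of the block lie in the enlarged ball is at most

$$
\big(K\,2^{-n\ell(\rho)+o(n)}\big)^n=2^{-\Omega(n^2)} .
$$

There are at most $KM$ possible edges. By Fact 1, each is present with probability at most $2^{-n(\ell(D)+\ell(r))+o(n)}$. Vertex-disjoint edges involve different codewords, so they occur independently. The probability that $n$ such edges are present is therefore at most

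$$
\big(KM\,2^{-n(\ell(D)+\ell(r))+o(n)}\big)^n=\big(2^{n(R+\varepsilon-\ell(r))+o(n)}\big)^n=2^{-\Omega(n^2)} .
$$

A union bound over the $2^{O(n\log n)}$ choices completes the proof. ∎

Fix such a codebook from now on.

### B. Every attack harms few messages

Let $\mathcal L(\mathcal I,u,s)$ be the set of $i\in\mathcal I$ such that $x_i\in B(u,D_n)$ and Bob does not output $i$ on receiving $x_i+s$.

**Lemma 9.** For large $n$, if $\|u\|^2\le P-D+n^{-1/3}$ and $\|s\|^2\le N$, then $|\mathcal L(\mathcal I,u,s)|\le2n^2$.

*Proof.* Let $V$ be the set of endpoints of a maximal family of vertex-disjoint edges in $G(\mathcal I,u,s)$. Every edge meets $V$, and $|V|\le2n-2$ by (b). We claim that every $i\in\mathcal L(\mathcal I,u,s)$ satisfies

$$
i\in V,\qquad\text{or}\qquad x_i\in B(u-\eta s,\rho),\qquad\text{or}\qquad x_i\in B(x_j-s,\rho)\ \text{ for some }j\in V .
$$

By (a), the claim gives $|\mathcal L|\le|V|+(|V|+1)(n-1)\le2n^2$.

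To prove the claim, suppose $x_i\notin B(u-\eta s,\rho)$. Then

$$
D-\eta^2N<\|x_i-u+\eta s\|^2\le D_n+2\eta\langle x_i-u,s\rangle+\eta^2N, \tag{5}
$$

so $\langle x_i-u,s\rangle\ge-\eta N-o(1)$. By Cauchy–Schwarz, $\langle u,s\rangle\ge-\kappa-o(1)$. Hence $\langle x_i,s\rangle\ge-\kappa-2\eta N$ for large $n$.

Put $y=x_i+s$. Since Bob errs, some $j\ne i$ has $\|x_j-y\|\le\|x_i-y\|$. All codewords have the same norm, so $\langle x_j,y\rangle\ge\langle x_i,y\rangle$. Therefore, by (2),

$$
\|x_j-ty\|^2\le\|x_i-ty\|^2=\|(1-t)x_i-ts\|^2\le r_*+4t(1-t)\eta N\le r. \tag{6}
$$

Thus $(i,j)$ is an edge, so $i\in V$ or $j\in V$. In the latter case,

$$
\|x_i-(x_j-s)\|^2=\|y-x_j\|^2\le\|s\|^2\le N\le\rho .
$$

This proves the claim. ∎

### C. The probability of error

Fix any jamming strategy, and condition on the block $\mathcal I$ that contains $m$. Then $m$ is uniform on $K$ values. Let $u$ be the linear estimate from $z$. Form the list $\mathcal L(\mathcal I,u,s)$ if $\|u\|^2\le P-D+n^{-1/3}$, and the empty list otherwise.

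This list is computed from $z$ and James's randomness, and it has at most $2n^2$ entries. It contains $m$ whenever Bob errs and (1) holds with $Q=D$. Fact 2 and Lemma 3, with $\delta=\varepsilon/2$, give

$$
\mathbb P(\text{error}\mid m\in\mathcal I)\le 2n^2\,2^{-n\varepsilon/2}+o(1),
$$

uniformly over blocks and strategies. So $R$ is achievable. Together with Sec. VI-A, this proves part 1 of Theorem 4.

### D. The Gilbert–Varshamov bound

We may assume $N<P/2$, since otherwise $R_{\rm GV}=0$. Take a maximal subset of $\mathcal S$ with pairwise distances greater than $2\sqrt N$. Nearest-codeword decoding of this code never errs.

Put $\theta=1-2N/P>0$. By maximality, every $v\in\mathcal S$ has $\langle v,x\rangle\ge\theta P$ for some codeword $x$, and then

$$
\|v-\theta x\|^2\le(1-\theta^2)P=\frac{4N(P-N)}P .
$$

By Fact 1, there are at least $2^{(n-1)R_{\rm GV}}$ codewords. This completes the proof of Theorem 4. ∎

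**Remark.** Parts 2 and 3 extend to $\sigma=0$, where part 1 is vacuous. James can add noise to his own observation, so we may let $\sigma\downarrow0$ in $C\le C_*$ and in (4). The lower bound does not involve $\sigma$.

## VIII. Concluding remarks and future directions

The threshold $N=D$ is a feature of the channel and not only of the proof. For fixed $\sigma^2>P$ we have $D>P-D$, so Theorem 4 and (4) show that the capacity drops discontinuously as $N$ crosses $D$. It falls from $R_{\rm myop}$ to at most $R_{\rm LD}$. Neither [1] nor this paper determines the capacity for $D\le N<P^2/(2P-D)$.

## Appendix: Proof of Proposition 5

The idea, as in [5, Theorem III.2], is that James can decode when Bob can. Extra work is needed because we are exactly at the threshold and the encoder may be stochastic.

We use the I-MMSE identity [12]. For a random vector $v$ with finite second moment and an independent $g\sim\mathcal N(0,I)$,

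$$
I(v;\sqrt\gamma\,v+g)=\tfrac12\int_0^\gamma\mathrm{mmse}(\beta)\,d\beta\quad\text{nats}.
$$

Here $\mathrm{mmse}(\beta)=n\,\mathbb E\|v-\mathbb E[v\mid\sqrt\beta\,v+g]\|^2$, which is nonincreasing in $\beta$.

Let $N=D$, and take codes of rate at least $R$ with $P_e\to0$. James draws $(\tilde m,\tilde x)$ from the conditional law of $(m,x)$ given $z$.

**Step 1: James often finds the message.** Let $u$ be the linear estimate from $z$. If $\|w\|^2\le\sigma^2$ and $\langle x,w\rangle\ge0$, then $\|x-u\|^2\le D$. By the central limit theorem and the symmetry $w\mapsto-w$, this happens with probability at least $1/4-o(1)$. Given $z$, the vectors $x$ and $\tilde x$ are i.i.d. By Jensen's inequality, both lie in $B(u,D)$ with probability at least $1/16-o(1)$.

Apply Lemma 6 with $s=\tilde x-u$, so that $y=x+\tilde x-u$. Since $P_e\to0$,

$$
\mathbb P(\tilde m=m)\ge\tfrac1{16}-o(1). \tag{7}
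$$

Lemma 3 now gives $R\le\ell(D)=\ell(N)$. If $N>P/2$, then $N>P-D$, so $\ell(N)<C_*$ and we are done.

Assume from now on that $N\le P/2$, so that $C_*=\ell(N)$. We derive a contradiction from $R=\ell(N)-\varepsilon$ for a small fixed $\varepsilon>0$.

**Step 2: James often approximates the codeword.** Choose $N'<N$ with $\ell(N')=\ell(N)+\varepsilon$. By Sec. VI-A, $m$ can be decoded from the output $z'$ of a Gaussian channel of capacity $\ell(N')$. This channel is less noisy than James's. Data processing and Fano's inequality give

$$
I(x;z\mid m)\le I(x;z'\mid m)=I(x;z')-I(m;z')\le2\varepsilon n+o(n)\quad\text{bits}.
$$

Apply the I-MMSE identity conditionally on $m$, with $\gamma=1/\sigma^2$. For large $n$ it yields

$$
\mathbb E\|x-\mathbb E[x\mid z,m]\|^2\le4\sigma^2\varepsilon .
$$

The triple $(\tilde m,\tilde x,z)$ has the same law as $(m,x,z)$, and the two conditional means coincide when $\tilde m=m$. Hence $\mathbb E[\|x-\tilde x\|^2\mathbf 1_{\{\tilde m=m\}}]\le16\sigma^2\varepsilon$. By (7) and Markov's inequality, for small $\varepsilon$ and large $n$,

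$$
\mathbb P\big(\|x-\tilde x\|\le0.1\sqrt N\big)\ge\tfrac1{18}. \tag{8}
$$

**Step 3: James symmetrizes.** Put $Q=4N/3<P$, and take $\varepsilon$ small enough that $R>\ell(Q)$. James adds independent Gaussian noise of variance $(1/Q-1/P)^{-1}$ to $\tilde x$, obtaining $z_1$. Let $u_1$ be the linear estimate of $\tilde x$ from $z_1$.

He draws $(m',x',\tilde x')$ from the conditional law of $(m,x,\tilde x)$ given $z_1$, and proposes $s=x'-(\tilde x+\tilde x')/2$. Then $y=x+x'-(\tilde x+\tilde x')/2$ has the symmetry required by Lemma 6.

Let $A$ be the event that $\|x-\tilde x\|\le0.1\sqrt N$ and $\|\tilde x-u_1\|^2\le3N/2$. Let $A'$ be the same event for $(x',\tilde x')$. By (8) and Fact 2, $\mathbb P(A)\ge1/20$ for large $n$. By Jensen's inequality, $\mathbb P(A\cap A')\ge1/400$.

Given $z_1$ and $A\cap A'$, the vectors $\tilde x-u_1$ and $\tilde x'-u_1$ are i.i.d., so $\|\tilde x-\tilde x'\|^2$ has conditional mean at most $3N$. By Markov's inequality, $\|\tilde x-\tilde x'\|\le1.8\sqrt N$ with conditional probability at least $2/27$. In that case,

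$$
\|y-x\|\le\|x'-\tilde x'\|+\tfrac12\|\tilde x'-\tilde x\|\le\sqrt N,
$$

and likewise $\|y-x'\|\le\sqrt N$.

Finally, Lemma 3 with $\tilde x$ as the channel input gives $\mathbb P(m'=m)=o(1)$. Lemma 6 now contradicts $P_e\to0$. Hence $C\le\ell(N)-\varepsilon<C_*$. ∎
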